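# The Unavoidable Privacy Risk of Learning the Structure of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A released Bayesian network can reveal who was in its training set. Murakonda, Shokri and Theodorakopoulos measure this risk by $\sqrt{C/n}$, where $C$ is the number of parameters and $n$ is the number of training records. For a network of bounded in-degree on $m$ binary attributes, this predicts that tracing (membership inference) fails once $n\gg m$. Their analysis takes the graph as given.

We prove that learning the graph moves the threshold to $m\ln m$. For maximum likelihood structure learning on populations made of small independent blocks, we find the limiting ROC curve of the optimal attack: every spurious edge counts as $2\ln m$ parameters. We then prove a lower bound for all learners. For every $\Lambda$ there is a family of in-degree-two networks, with parameters bounded away from 0 and 1, on which any learner with KL risk at most $\Lambda m\ln m/n$ exposes a constant fraction of its training set in the worst case, whenever $(\ln m)^2\le n\ll m\ln m$. These networks have identical probability tables and differ only in their edges. The lower bound is tight up to constants.

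## 1 Introduction

Is a model with few parameters still safe to publish when its graph was chosen from the sensitive data? We study this question through tracing attacks, in which an adversary sees a released model and decides whether a target record was used to train it.

For the means of $m$ independent attributes, tracing becomes possible when $m$ is comparable to the number of records $n$ [2, 3, 4]. Murakonda, Shokri and Theodorakopoulos [1] extend this analysis to a Bayesian network with a given graph $G$, replacing $m$ by the number of parameters $C(G)$. Their experiments indicate that a randomly added edge leaks as much as a real one.

A publisher usually has to learn the graph as well. One might expect this step to be cheap, since a graph whose edges are all strong can be recovered privately from logarithmically many records [7]. One might also expect that any cost it has can be removed by pruning or adding noise, at least when the population really is a sparse network. We show that both expectations fail.

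***Contributions.*** We first **compute the maximum power of tracing attacks against maximum likelihood structure learning** (Theorem 1). For the Chow–Liu tree [8] fitted to independent attributes, the formula of [1] holds with $C\ln m$ in place of $C$. The likelihood ratio test of [1] remains asymptotically optimal.

Our main result is a **lower bound for every accurate learner** (Theorem 2). The learner may be randomized and computationally unbounded, and may output any distribution. The population is a network with at most $4m$ parameters, all bounded away from 0 and 1. Even so, the learner leaks as if there were order $m\ln m$ parameters.

Finally, we **show that this bound is tight** (Theorem 3), both in its order and in the arrangement of its quantifiers.

## 2 Bayesian Networks

Records lie in $\{-1,1\}^m$. A Bayesian network $P=\langle G,\theta\rangle$ on a directed acyclic graph $G$ factors as $P(x)=\prod_i P(x_i\mid x_{Pa_i})$, where $Pa_i$ is the parent set of node $i$. The *family* of $i$ is $\{i\}\cup Pa_i$. The **complexity** of $G$ is

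$$C(G)=\sum_{i=1}^m 2^{|Pa_i|}.$$

A graph is *ordered* if each parent has a smaller index than its child. Let $\mathcal B(m,\eta,\delta)$ be the set of networks on ordered graphs of in-degree at most $\eta$ whose conditional probabilities all lie in $[\delta,1-\delta]$. Such a network has $m\le C(G)\le 2^\eta m$. Exposing the attributes in order shows that every assignment to $j$ attributes has probability at least $\delta^j$.

## 3 Problem Statement

The *pool* consists of $n$ independent records $x^1,\dots,x^n$ from a *population* $P$. A **learner** is a possibly randomized map from the pool to a release $R$, which describes a distribution $\hat P$. Its **risk** is $\mathrm E\,\mathrm{KL}(P\|\hat P)$. When the graph is unknown, the standard order of the risk is $m\ln m/n$, already for trees [9].

### 3.1 Membership Inference Attack against a Learned Structure

The attacker knows $P$, sees $R$ and a target $x$, and tests two hypotheses.

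- $\mathrm H_{\rm OUT}$: the target is a fresh record from $P$.
- $\mathrm H_{\rm IN}$: the target is a uniformly chosen record of the pool.

The **error** $\alpha$ and the **power** $\beta$ are the probabilities of answering IN under these two hypotheses. Let $z_s$ be the standard normal quantile at level $1-s$. When the released graph contains the true one, the test of [1] answers IN for small values of $L(x)=\ln\big(P(x)/\hat P(x)\big)$. The relation obtained in [1] for a given graph is

$$z_\alpha+z_{1-\beta}\approx\sqrt{C(G)/n}. \tag{1}$$

Let $\mathbb P_{\rm IN}$ and $\mathbb P_{\rm OUT}$ be the two laws of $(x,R)$, and define the **leakage** $I=\mathrm{KL}(\mathbb P_{\rm IN}\|\mathbb P_{\rm OUT})$. By Pinsker's inequality, every attack has $\beta-\alpha\le\sqrt{I/2}$.

Shuffling the pool before learning changes neither law, so we assume that the learner does so. Then $I$ is the mutual information between $R$ and any one record. Since the records are independent, for every $n'\le n$,

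$$n'I\le \mathrm I(x^1,\dots,x^{n'};R)\le H(R). \tag{2}$$

## 4 Theoretical analysis - Bounds on power of attack

We begin with a learner that fills its spare parent slots by maximizing the likelihood.

**Theorem 1.** *Fix $\eta\ge1$ and $\delta,\mu>0$, and let $m\to\infty$. Let $P=\langle G,\theta\rangle\in\mathcal B(m,\eta,\delta)$, where every connected component of $G$ has at most $m^{o(1)}$ nodes. Suppose that*

$$k:=\eta m-|E(G)|=\Omega(m),\qquad 2k\ln m/n\to\mu^2 .$$

*The learner releases an acyclic graph $\hat G$ of in-degree at most $\eta$ with its exact maximum likelihood parameters. Suppose that, with probability $1-o(1)$, $\hat G$ contains $G$ and has likelihood at least that of every ordered graph of in-degree at most $\eta$. Then for every fixed $\alpha\in(0,1)$, the maximum power over all attacks satisfies*

$$z_\alpha+z_{1-\beta}=\sqrt{\frac{2k\ln m}{n}}+o(1).$$

*The test based on $L(x)$ attains this power asymptotically.*

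For independent attributes $G$ is empty, so the theorem covers the Chow–Liu tree and exhaustive likelihood maximization for any $\eta$. For other $G$, it covers maximization over ordered graphs if every true edge changes some conditional probability by at least a constant. Indeed, omitting such an edge costs a constant in conditional entropy, and the empirical conditional entropies converge uniformly.

*Proof sketch.* Each spare slot raises the log-likelihood of the pool by about $\ln m$. Naming the chosen parent takes at most $\ln m$ nats, and the exact parameters add little information about any one record. These two bounds meet only if a member of the pool looks like a fresh sample from $\hat P$. The Neyman–Pearson lemma then applies to $L(x)$. Appendix B has the full proof. ∎

The main result makes no assumption about how the learner works.

**Theorem 2.** *For every $\Lambda\ge1$ there are $\delta,c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $n\ge(\ln m)^2$. If a learner has risk at most $\Lambda m\ln m/n$ on every population in $\mathcal B(m,2,\delta)$, then on some population in this class there is an attack with*

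$$\beta-\alpha\ \ge\ c\,\min\Big\{1,\sqrt{\frac{m\ln m}{n}}\Big\},\qquad \alpha\le\exp\Big(-c\,\frac{m\ln m}{n}\Big).$$

*Proof sketch.* A small part of the network computes a dictionary of Boolean functions, indexed by a grid of dimension $\Theta(\ln m)$. Error correction lets it do so although every node is noisy. Half of the nodes are leaves, and each leaf has one weak edge from the dictionary. Choosing that edge amounts to choosing $\Theta(\ln m)$ numerical parameters. An accurate learner must estimate them, and a discrete fingerprinting identity shows that its estimates correlate with the pool. Appendix C has the full proof. ∎

**Theorem 3.** *Fix $\eta\ge1$ and $\delta\in(0,1/2)$. Let $m$ be large and $(\ln m)^2\le n\le m^2$. There is a constant $K$, depending only on $\eta$, such that each of the following is achieved by some learner on all $\langle G,\theta\rangle\in\mathcal B(m,\eta,\delta)$:*

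*(a) risk and leakage both at most $Km\ln m/n$;*

*(b) risk at most $K\delta^{-2\eta-1}m\ln m/n$ and leakage at most $C(G)/n$;*

*(c) if the learner is given $G$, risk and leakage both $O_{\eta,\delta}(m/n)$.*

The proof is in Appendix D.

### 4.1 Insights from the bounds

**The risk cannot be read from the released graph.** Take independent attributes and $n\sim m\ln m$. The Chow–Liu tree has complexity $2m-1$, so (1) would give an AUC tending to $1/2$. By Theorem 1, the AUC tends to $\Phi(1)\approx0.84$.

**The logarithm is the price of not knowing the graph.** Take $\Lambda\ge K$, with $\delta$ from Theorem 2 and $n$ in the range of Theorem 3. Among learners with risk at most $\Lambda m\ln m/n$, the smallest worst-case value of $\beta-\alpha$ is

$$\Theta\big(\min\{1,\sqrt{m\ln m/n}\}\big).$$

If the graph is given, it is $O(\sqrt{m/n})$. So for $m\ll n\ll m\ln m$, a publisher who knows the graph can defeat every attack. A publisher who must learn it can be forced to expose a constant fraction of the pool at vanishing error.

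**The quantifiers in Theorem 2 cannot be exchanged.** The proof takes $\delta$ polynomially small in $1/\Lambda$. By Theorem 3(b), the order of (1) is restored once $\Lambda$ is a large enough polynomial in $1/\delta$. Also, the constant fraction cannot be replaced by the whole pool, because a learner can discard half of its records at the cost of doubling $\Lambda$.

**A reference population of size $O_\Lambda(n)$ suffices** to identify the population used in Theorem 2 (Appendix C.5).

## 5 Related Work

The mechanism behind Theorem 1 is due to Bafna and Ullman [5], who trace the $k$ largest of $d$ uniform columns when $n\lesssim k\ln(d/k)$. Theorem 1 adds the exact limiting curve for structure learning and its optimality among all attacks. Inequality (2) and its use for selection bias are standard [10, 11]. The anti-concentration step in Appendix B follows Halász's method, as used in [12].

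Steinke and Ullman [6] prove selection lower bounds for all algorithms, using populations with a separate continuous parameter for every candidate. A direct translation to edges would need far more than $O(m)$ parameters. Cai, Wang and Zhang [13] study tracing for sparse estimation with continuous coefficients. In Theorem 2 the model is well specified and only edges are unknown. Our identity (5) is a discrete analogue of the fingerprinting lemma [14, 4]. Finitely supported priors appear in fingerprinting codes [15], and fingerprinting has been applied to learning many thresholds at once [16]. The error correction is von Neumann's [17].

Zhang, Kamath, Kulkarni and Wu [7] show that, under approximate differential privacy, the structure of a Markov random field is much cheaper to learn than its parameters. They assume a lower bound on edge strength, which our leaves do not satisfy. Oakley et al. [18] use a Bayesian network as the attacker's model of the population, with released marginals.

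## 6 Summary

Learning the graph of a sparse Bayesian network raises the pool size needed to prevent tracing from order $m$ to order $m\ln m$. We found the exact curve for maximum likelihood, and matching bounds for arbitrary accurate learners. The results are asymptotic, and we have not optimized the constants in Theorem 2. We leave open the exact curve for graphs with large components, and whether Theorem 3(b) holds when the order of the attributes is unknown.

## A Table of Notations

| Symbol | Description |
|---|---|
| $m$, $n$ | Number of attributes, pool size |
| $\eta$, $\delta$ | Maximum in-degree, margin of the parameters |
| $P$, $\hat P$, $R$ | Population, learned distribution, release |
| $\alpha$, $\beta$, $I$ | Error, power, leakage |
| $k$ | Number of spare parent slots |
| $H$, $\mathrm I(\cdot\,;\cdot)$ | Entropy and mutual information, in nats |
| $\mathrm{kl}$ | KL divergence between Bernoulli distributions |

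## B Derivation of the power against maximum likelihood

In this appendix constants may depend on $\eta,\delta,\mu$ and the lower bound on $k/m$. Note that $n=\Theta(m\ln m)$. We replace $\hat G$ by $G$ whenever it fails to contain $G$. This changes $\mathbb P_{\rm IN}$ and $\mathbb P_{\rm OUT}$ by $o(1)$ in total variation.

For an acyclic graph $g\supseteq G$ with maximum likelihood fit $\hat P_g$, define the gain

$$\Gamma(g)=\sum_{r=1}^n\ln\frac{\hat P_g(x^r)}{P(x^r)}=\sum_{i,v}n_i^v\,\mathrm{kl}(\hat p_i^v\|p_i^v)\ge0. \tag{3}$$

Here $v$ ranges over assignments to the parents of $i$ in $g$, and $n_i^v$ counts the records with that assignment. The numbers $\hat p_i^v$ and $p_i^v$ are the empirical and true conditional probabilities of $x_i=1$. We set $\hat p_i^v=1/2$ if $n_i^v=0$.

Let $\mathcal T$ be the event that every assignment to at most $\eta+1$ attributes has empirical frequency within $\sqrt{(\eta+2)\ln m/n}$ of its probability. Hoeffding's inequality and a union bound give $\Pr[\mathcal T]=1-o(1)$.

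### B.1 The gain in likelihood

**Lemma 1.** *With probability $1-o(1)$, $\Gamma(\hat G)\ge(1-o(1))k\ln m$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and put $\rho=\sqrt{2(1-\varepsilon)\ln m/n}$. Consider a node $i\ge m/\ln m$, and let $k_i=\eta-|Pa_i|$. Choose $m^{1-o(1)}$ candidates $j<i$ from distinct components of $G$, none of them the component of $i$. Let $\bar x_j$ be $x_j$ standardized to mean 0 and variance 1. Let $e(x)$ be $x_i$ standardized conditionally on its true parents. Both are bounded by $\delta^{-1/2}$.

Condition on the columns of the pool in the component of $i$. The sums $\sum_r e(x^r)\bar x_j^r$ are then independent over $j$. Each has variance $\sum_r e(x^r)^2$, which is $(1+o(1))n$ unless $\mathcal T$ fails.

Kolmogorov's lower exponential bound [19, Theorem 5.2.2] states that a sum of independent, centered, uniformly bounded terms with variance $\sigma^2$ exceeds $t\sigma$ with probability at least $e^{-(1+o(1))t^2/2}$, if $t\to\infty$ and $t=o(\sigma)$. So each of our sums exceeds $n\rho$ with probability at least $m^{-1+\varepsilon-o(1)}$. With probability $1-m^{-\omega(1)}$, there is therefore a set $J$ of $k_i$ candidates whose sums exceed $n\rho$.

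Multiply the true conditional probability of $x_i$ by $1+a(x)$, where

$$a(x)=\rho\,e(x)\sum_{j\in J}\bar x_j=o(1).$$

The result is a conditional distribution with parents $Pa_i\cup J$. By the choice of $J$, we have $\sum_r a(x^r)\ge k_in\rho^2$. On $\mathcal T$, we have $\sum_r a(x^r)^2=(k_i+o(1))n\rho^2$ for every choice of $J$. Hence

$$\sum_r\ln(1+a(x^r))\ge\big((1-\varepsilon)k_i-o(1)\big)\ln m .$$

Doing this for all $i\ge m/\ln m$ gives an ordered network of in-degree at most $\eta$ with gain at least $(1-\varepsilon-o(1))k\ln m$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

For fixed $\varepsilon>0$, call a node a *hub* if its out-degree exceeds $m^\varepsilon$. Let $h(g)$ be the number of edges of $g$ that leave hubs.

**Lemma 2.** *We have $H(\hat G)\le k\ln m$. Moreover, $\Gamma(\hat G)/(k\ln m)\to1$ and $h(\hat G)/m\to0$ in probability.*

*Proof.* Each spare slot is empty or holds one of $m-1$ nodes. So there are at most $m^k$ possible graphs, which gives the entropy bound.

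Fix $g\supseteq G$ and expose the columns in a topological order of $g$. Given the earlier columns, the terms of (3) belonging to node $i$ are independent. By the Chernoff bound, each exceeds $y$ with probability at most $2e^{-y}$. Thus $\mathrm E\,e^{t\Gamma(g)}\le(2/(1-t))^{C(g)}$ for $0<t<1$. Taking $t=1-1/\ln m$ gives

$$\Pr[\Gamma(g)\ge y\ln m]\le m^{-y+o(m)}\qquad\text{for }y=O(m).$$

A union bound over all graphs, together with Lemma 1, proves the claim about $\Gamma$.

Now suppose $h(g)\ge\varepsilon'm$ for a fixed $\varepsilon'>0$. Out-degrees in $G$ are $m^{o(1)}$, so at least $\varepsilon'm/2$ spare slots hold hubs. There are at most $\eta m^{1-\varepsilon}$ hubs. Choosing the hubs, the slots that hold them, and then the parents, we count at most

$$2^m\,2^k\,m^k(\eta m^{-\varepsilon})^{\varepsilon'm/2}=m^{k-\varepsilon\varepsilon'm/2+o(m)}$$

such graphs. With probability $1-o(1)$, none has gain above $(k-\varepsilon\varepsilon'm/4)\ln m$. By Lemma 1, $\hat G$ is then not among them. ∎

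### B.2 The information in the exact parameters

Writing down the parameters takes order $m\ln m$ nats, so the entropy bound in (2) is too weak. We show that a few records already account for almost all of this entropy.

**Lemma 3.** $nI\le(1+o(1))k\ln m$.

*Proof.* Fix $\varepsilon\in(0,1/2)$. Let $\mathcal F(g)$ be the collection of nonempty subsets of the families of $g$, and let $S_A=\sum_r\prod_{j\in A}x_j^r$. The release is a function of

$$R'=\big(\hat G,(S_A)_{A\in\mathcal F(\hat G)}\big).$$

Call $A\in\mathcal F(g)$ *light* if $\max A$ is not a hub, and let $N(g)$ be the number of light sets. Each node is the maximum of at most $\Delta=2^{\eta+1}m^\varepsilon$ light sets. At most $2^{\eta+1}h(g)$ sets are not light.

Put $n'=n-2m$. From the last $2m$ records, form $b=\lfloor m^{1-2\varepsilon}\rfloor$ disjoint batches of $\lceil m^{2\varepsilon}\rceil$ records. Let $\mathcal E$ be the following event: for every batch and every list of $q\le\Delta$ distinct multilinear monomials of degree at most $\eta$, the vectors of their values on the batch span $\mathbb R^q$.

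A nonzero multilinear polynomial of degree at most $\eta$ is nonzero with probability at least $\delta^\eta$ under $P$. To see this, write it as $x_jp_1+p_2$, where $x_j$ is its last variable, and apply induction to $p_1$. So each record increases the rank with conditional probability at least $\delta^\eta$ until the rank is full. A given batch and list fail with probability $\exp(-\Omega(m^{2\varepsilon}))$. There are $m^{O(m^\varepsilon)}$ such pairs, so $\Pr[\mathcal E]=1-o(1)$.

We claim that there is a constant $K_0$ such that, for every $g$ and all values $(s_A)$,

$$\Pr\big[\mathcal E\text{ and }S_A=s_A\text{ for all light }A\ \big|\ x^1,\dots,x^{n'}\big]\le(K_0/\sqrt b)^{N(g)}. \tag{4}$$

Expose the columns of the last $2m$ records in the order $1,\dots,m$. At column $i$, the $q$ light sums with maximum $i$ form a fixed vector plus $\sum_{r>n'}x_i^ra_r$. The vectors $a_r\in\{-1,1\}^q$ are determined by the earlier columns. If they fail to span in some batch, then $\mathcal E$ has already failed. Otherwise, choose a basis in each batch.

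The signs $x_i^r$ are conditionally independent. Their characteristic functions are bounded in modulus by $\psi(y)=(1-4\delta(1-\delta)\sin^2y)^{1/2}$. Let $t$ be uniform on $(\mathbb R/2\pi\mathbb Z)^q$. By Fourier inversion and Hölder's inequality, any value of the vector has probability at most

$$\prod_{\text{batches}}\Big(\mathrm E_t\prod_{r\in\text{basis}}\psi(\langle t,a_r\rangle)^b\Big)^{1/b}=\Big(\frac1{2\pi}\int_0^{2\pi}\psi^b\Big)^q\le(K_0/\sqrt b)^q .$$

The equality holds because a nonsingular integer matrix preserves the uniform measure on the torus. Multiplying over $i$ proves (4).

Let $B$ be the indicator of $\mathcal E\cap\mathcal T$. On $\mathcal T$, each $S_A$ lies in a fixed interval of length $m^{1/2+o(1)}$, and it always lies in $[-n,n]$. Hence

$$H(R',B)\le k\ln m+\big(\tfrac12+o(1)\big)\ln m\cdot\mathrm E|\mathcal F(\hat G)| .$$

By (4),

$$H(R',B\mid x^1,\dots,x^{n'})\ge\big(\tfrac12-\varepsilon-o(1)\big)\ln m\cdot\mathrm E[B\,N(\hat G)] .$$

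The two expectations are $O(m)$, and they differ by $o(m)$ by Lemma 2. Subtracting and using (2) gives

$$n'I\le k\ln m+(O(\varepsilon)+o(1))\,m\ln m.$$

Since $n'\sim n$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

### B.3 Distribution of the log-likelihood ratio

*Proof of Theorem 1.* Let $\mathbb P_{\rm SYN}$ be the law of $(x,R)$ when $x$ is sampled from the released model $\hat P$. Its density with respect to $\mathbb P_{\rm OUT}$ is exactly $e^{-L(x)}$. By Lemmas 1 and 3,

$$\mathrm{KL}(\mathbb P_{\rm IN}\|\mathbb P_{\rm SYN})=I-\mathrm E\,\Gamma(\hat G)/n=o(1).$$

So we may replace $\mathbb P_{\rm IN}$ by $\mathbb P_{\rm SYN}$, changing the power of every attack by $o(1)$. By the Neyman–Pearson lemma, thresholding $L$ is then optimal. It remains to find the law of $L$.

By Lemma 2, we may fix a pool and release for which $\mathcal T$ holds, $2\Gamma(\hat G)/n\to\mu^2$, and $h(\hat G)=o(m)$ with $\varepsilon=1/2$. For a fresh $x\sim P$, let

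$$D_i=\frac{\hat P(x_i\mid\text{parents in }\hat G)}{P(x_i\mid x_{Pa_i})}-1 .$$

These are martingale differences in a topological order of $\hat G$. On $\mathcal T$ we have $|D_i|=O(m^{-1/2})$, and a Taylor expansion of (3) gives

$$\sum_i\mathrm E D_i^2=\sum_{i,v}P(v)\frac{(\hat p_i^v-p_i^v)^2}{p_i^v(1-p_i^v)}=(2+o(1))\frac{\Gamma(\hat G)}n\to\mu^2 .$$

The variables $D_i$ and $D_j$ are independent unless their families meet a common component of $G$. At most $h(\hat G)$ families have a hub as a parent, and each node lies in at most $\sqrt m+1$ of the other families. So the number of dependent pairs is at most $2mh(\hat G)+m^{3/2+o(1)}=o(m^2)$. Hence $\sum_iD_i^2$ has variance $o(1)$ and tends to $\mu^2$ in probability.

For uniformly small martingale differences, this implies $\sum_iD_i\Rightarrow\mathcal N(0,\mu^2)$ [20]. Therefore

$$-L(x)=\sum_iD_i-\tfrac12\sum_iD_i^2+o(1)\ \Rightarrow\ \mathcal N(-\mu^2/2,\mu^2)$$

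under $\mathbb P_{\rm OUT}$. By Le Cam's first and third lemmas [21, Chapter 6], a log-likelihood ratio with this limit has the limit $\mathcal N(\mu^2/2,\mu^2)$ under the alternative. Thus $z_\alpha+z_{1-\beta}\to\mu$. ∎

## C Derivation of the lower bound for all learners

Let $\ell$ be a power of two that is sufficiently large in terms of $\Lambda$. Put

$$s=1600\,\Lambda\ln(\ell+1),\qquad\gamma=\ell^{-3}.$$

We may assume $s\le\ell$ and $\gamma\le1/80$. Let $d$ be the largest power of two with $(\ell+1)^d\le\sqrt m$, so that $d\ge\ln m/(4\ln(\ell+1))$. Put

$$M=\lfloor m/2\rfloor,\qquad\rho=\sqrt{sd/n},\qquad\lambda=\operatorname{artanh}\rho .$$

Since $n\ge(\ln m)^2$, for large $m$ we have $\rho\le1/2$ and $\lambda\le2\rho$. In this appendix $O(\cdot)$ hides only absolute constants.

### C.1 The populations

The first $\log_2(d\ell)$ nodes are independent uniform bits, called *selectors*. They encode $U\in\{1,\dots,d\}$ and $V\in\{1,\dots,\ell\}$. For $f\in\{0,\dots,\ell\}^d$, define $\chi_f(U,V)=1$ if $V\le f_U$, and $\chi_f(U,V)=-1$ otherwise.

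**Lemma 4.** *There is an absolute constant $\kappa$ such that the following holds with $\delta=\gamma/(2\kappa)$. For every Boolean function of $j$ selectors, one can add $O(6^j)$ nodes of in-degree at most two, with conditional probabilities in $\{\delta,1-\delta\}$, so that the last node differs from the function with probability at most $\gamma$, for every value of the selectors.*

*Proof.* For $j=0$, use one node without parents. For $j>0$, take three disjoint copies of the construction for each of the two restrictions of the last selector. Then output the majority of the three copies that this selector picks.

This is a fixed function of seven bits, computed by a circuit with some number $\kappa$ of two-input gates. Make each gate a node that errs with probability $\delta$. Given the selectors, the copies are independent. So the error probability is at most $3\gamma^2+\kappa\delta\le\gamma$. ∎

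Apply the lemma separately to each $\chi_f$, and call the resulting node $Y_f$. This uses $O(\sqrt m\,(d\ell)^3)=o(m)$ nodes. Add isolated uniform nodes until there are $m-M$ nodes, and write $W$ for all of them.

The last $M$ nodes are leaves $Z_1,\dots,Z_M$. For $F=(f^1,\dots,f^M)$, leaf $i$ has the single parent $Y_{f^i}$, and

$$\mathrm E[Z_i\mid W]=\rho\,Y_{f^i}.$$

This defines $P_F\in\mathcal B(m,2,\delta)$. Draw $F$ uniformly, and put

$$\vartheta_{iu}=2f^i_u/\ell-1=\mathrm E[\chi_{f^i}\mid U=u].$$

We write $\mathbb E$ for the expectation over $F$, the pool, the learner, and a uniform pair $(i,u)$.

### C.2 What an accurate release reveals

Let $q_{iu}$ be the conditional mean of $Z_i$ given $(W,Z_{<i})$ under $\hat P$, averaged over $(W,Z_{<i})$ drawn from $P_F$ given $U=u$. It depends only on $\hat P$ and $f^1,\dots,f^{i-1}$. Let $\sigma_{iu}\in\{-1,1\}$ be its sign, with $\sigma_{iu}=1$ if $q_{iu}=0$.

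**Lemma 5.** $\mathbb E[\sigma_{iu}\vartheta_{iu}]\ge1/5$.

*Proof.* Let $\tilde\vartheta_{iu}=\mathrm E[Y_{f^i}\mid U=u]$, which is within $2\gamma$ of $\vartheta_{iu}$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\mathrm{KL}(P_F\|\hat P)\ge\frac1{2d}\sum_{i,u}(q_{iu}-\rho\tilde\vartheta_{iu})^2 .$$

By the risk bound,

$$\mathbb E(q_{iu}/\rho-\tilde\vartheta_{iu})^2\le\frac{2\Lambda m\ln m}{Msd}\le\frac{24\Lambda\ln(\ell+1)}s\le\frac1{64}.$$

Now $\sigma_{iu}\vartheta_{iu}\ge|\vartheta_{iu}|-2|q_{iu}/\rho-\vartheta_{iu}|$ and $\mathbb E|\vartheta_{iu}|\ge1/2$. So the expectation is at least $1/2-2(1/8+2\gamma)\ge1/5$. ∎

### C.3 A fingerprinting identity for edges

Let $w_t=t(\ell+1-t)/\ell^2$ for $0\le t\le\ell+1$. Then $w_t\in[0,1]$, $w_0=w_{\ell+1}=0$, and $w_t-w_{t+1}=(2t/\ell-1)/\ell$. Define

$$S_{iut}=\sum_{r:\,U^r=u,\,V^r=t}Z_i^r,\qquad\phi_{iu}(t)=w_t\tanh(\lambda S_{iut})+w_{t+1}\tanh(\lambda S_{iu,t+1}),$$

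where empty sums are zero.

**Lemma 6.** $\mathbb E[\sigma_{iu}\phi_{iu}(f^i_u)]\ge\dfrac1{5\ell}-9\sqrt{\gamma s}$.

*Proof.* Fix $i$ and let $\mathcal D=(W^r,Z_i^r)_{r\le n}$. First consider an ideal model in which $\mathrm E[Z_i\mid W]=\rho\chi_{f^i}(U,V)$ and the law of $W$ is unchanged. In that model, the posterior of $f^i$ given $\mathcal D$ is a product $\pi^0=\prod_u\pi_u^0$, with $\pi_u^0(t)/\pi_u^0(t-1)=e^{2\lambda S_{iut}}$. Equivalently,

$$\big(\pi_u^0(t)+\pi_u^0(t-1)\big)\tanh(\lambda S_{iut})=\pi_u^0(t)-\pi_u^0(t-1).$$

Multiply by $w_t$ and sum over $1\le t\le\ell$. For every value of $\mathcal D$, this gives

$$\sum_{t=0}^{\ell}\pi_u^0(t)\Big(\phi_{iu}(t)-\frac{2t/\ell-1}{\ell}\Big)=0. \tag{5}$$

Let $\pi$ be the true posterior of $f^i$ given $\mathcal D$, with marginals $\pi_u$. Given $f^i$ and $W^r$, the two models differ only when $Y^r_{f^i}\ne\chi_{f^i}(U^r,V^r)$. In that case the divergence between the two laws of $Z_i^r$ is $2\rho\lambda$. So the divergence between the true and ideal laws of $(f^i,\mathcal D)$ is at most $2n\gamma\rho\lambda\le4\gamma sd$. Since $\pi^0$ is a product, the chain rule gives

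$$\sum_u\mathrm E\,\mathrm{KL}(\pi_u\|\pi_u^0)\le\mathrm E\,\mathrm{KL}(\pi\|\pi^0)\le4\gamma sd .$$

By Pinsker's and Jensen's inequalities, $\mathbb E\|\pi_u-\pi_u^0\|_1\le\sqrt{8\gamma s}$.

Given $\mathcal D$, the vector $f^i$ is independent of the other leaves, the other $f^j$, and the learner's randomness. It is therefore conditionally independent of $\sigma_{iu}$. The bracket in (5) has absolute value at most 3, so

$$\big|\mathbb E\big[\sigma_{iu}\big(\phi_{iu}(f^i_u)-\vartheta_{iu}/\ell\big)\big]\big|\le3\sqrt{8\gamma s}\le9\sqrt{\gamma s}.$$

Lemma 5 completes the proof. ∎

### C.4 The attack

For a target $x=(W,Z)$, the attacker computes

$$T=\frac1{\sqrt M}\sum_{i=1}^M\sigma_{iU}\,w_V\,1_{\{V-f^i_U\in\{0,1\}\}}\,(Z_i-\rho Y_{f^i}).$$

Put $\tau=\sqrt{Md/n}$ and $a=1/(20\ell\sqrt s)$.

**Lemma 7.** *For some $F$, $\mathrm E_{\rm IN}T\ge a\tau$.*

*Proof.* Let $N=n/(d\ell)$. Then $N\to\infty$ and $\rho^2N=s/\ell\le1$. Fix $F,i,u$ and drop them from the notation. Write $S_t=\bar S_t+\rho Q_t$, where $Q_t$ is the sum of $Y^r_{f^i}$ over the records with $U^r=u$ and $V^r=t$.

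For $1\le t\le\ell$, both $S_t$ and $Q_t$ are sums of $n$ independent terms in $\{0,\pm1\}$, each nonzero with probability $N/n$. We have $|\mathrm ES_t|\le\rho N\le\sqrt N$, and the fourth central moment of $S_t$ is $O(N^2)$. Since $|\tanh y-y|\le|y|^3$,

$$\mathrm E|\tanh(\lambda S_t)-\lambda S_t|=O\big((s/\ell)^{3/2}\big).$$

For large $m$ we also have

$$\mathrm E|Q_t-N\chi_{f^i}(u,t)|\le2\gamma N+\sqrt N\le3\gamma N.$$

Now take $t=f^i_u$. The function $\chi_{f^i}(u,\cdot)$ equals $1$ at $t$ and $-1$ at $t+1$, and an index outside $\{1,\dots,\ell\}$ has weight zero. So the two drift terms nearly cancel:

$$\lambda\rho\,\mathrm E|w_tQ_t+w_{t+1}Q_{t+1}|\le2\rho^2N\big(|w_t-w_{t+1}|+6\gamma\big)=O(s/\ell^2).$$

Summing $T$ over the pool gives $M^{-1/2}\sum_{i,u}\sigma_{iu}(w_t\bar S_t+w_{t+1}\bar S_{t+1})$, with $t=f^i_u$ in each term. By Lemma 6 and $\gamma=\ell^{-3}$,

$$\frac{\lambda n}{d\sqrt M}\,\mathrm E_F\mathrm E_{\rm IN}T=\mathbb E\big[\sigma_{iu}\lambda(w_t\bar S_t+w_{t+1}\bar S_{t+1})\big]\ge\frac1{5\ell}-O\big((s/\ell)^{3/2}\big).$$

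Since $s=O(\Lambda\ln\ell)$, the right side is at least $1/(10\ell)$ once $\ell$ exceeds a fixed polynomial in $\Lambda$. Finally, $\lambda n\le2\sqrt{sdn}$, so $\mathrm E_F\mathrm E_{\rm IN}T\ge a\tau$. ∎

*Proof of Theorem 2.* Fix $F$ as in Lemma 7. Under $\mathrm H_{\rm OUT}$, given $W$ and the release, $T$ is a sum of $M$ independent centered terms, each confined to an interval of length $2/\sqrt M$. Hence $\mathrm E_{\rm OUT}e^{yT}\le e^{y^2/2}$ for all $y$, and so $\mathrm E_{\rm OUT}e^{T^2/4}\le\sqrt2$.

The statistic depends on the release only through the $Md$ signs $\sigma_{iu}$. Applying (2) to these signs, the divergence between the IN and OUT laws of $T$ is at most $\tau^2$. The Donsker–Varadhan inequality then gives, for every function $g$,

$$\mathrm E_{\rm IN}\,g(T)\le\tau^2+\ln\mathrm E_{\rm OUT}\,e^{g(T)}. \tag{6}$$

Choose $\tau_0\ge1$ with $e^{-a^2\tau_0^2/8}\le a^2/48$.

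*Case $\tau\ge\tau_0$.* Answer IN when $T>a\tau/2$. The error satisfies $\alpha\le e^{-a^2\tau^2/8}\le a^2/48$. Taking $g(T)=T^2/4$ in (6) gives $\mathrm E_{\rm IN}T^2\le6\tau^2$. By Lemma 7 and the Cauchy–Schwarz inequality,

$$a\tau/2\le\mathrm E_{\rm IN}\big[T\,1_{\{T>a\tau/2\}}\big]\le\sqrt{6\tau^2\beta}.$$

So $\beta\ge a^2/24$ and $\beta-\alpha\ge a^2/48$.

*Case $\tau<\tau_0$.* Put $y=4\tau/a$ and $y_0=4\tau_0/a$. By the sub-Gaussian bound, there is $K_1$, depending only on $a$, with

$$\mathrm E_{\rm OUT}\big[T^2e^{y_0|T|}1_{\{|T|>K_1\}}\big]\le a^2/16 .$$

Let $T'$ be $T$ clipped to $[-K_1,K_1]$, and let $T''=T-T'$. Apply (6) to $yT''$, using $\ln z\le z-1$ and $e^z-1-z\le z^2e^{|z|}$. This gives

$$\mathrm E_{\rm IN}T''-\mathrm E_{\rm OUT}T''\le\tau^2/y+ya^2/16=a\tau/2 .$$

Since $\mathrm E_{\rm OUT}T=0$, it follows that $\mathrm E_{\rm IN}T'-\mathrm E_{\rm OUT}T'\ge a\tau/2$. Answer IN with probability $1/4+T'/(4K_1)$. Then $\beta-\alpha\ge a\tau/(8K_1)$ and $\alpha\le1/2\le2^{-\tau^2/\tau_0^2}$.

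The constants $a,\tau_0,K_1$ depend only on $\Lambda$, and $\tau^2=\Theta_\Lambda(m\ln m/n)$. Both cases therefore give the theorem. ∎

### C.5 Size of the reference population

The attack uses the population only through $F$. For $f\ne f^i$,

$$\mathrm E[Z_i(Y_{f^i}-Y_f)]=2\rho\Pr[Y_f\ne Y_{f^i}]\ge2\rho\delta.$$

For each leaf, pick the dictionary node with the largest empirical mean of $Z_iY_f$. By Hoeffding's inequality and a union bound, this recovers $F$ with probability at least $1-m^{-10}$ from $O(\ln m/(\rho\delta)^2)=O_\Lambda(n)$ reference records.

## D Learners that match the lower bound

*Proof of Theorem 3.* (a) For node $i$, let $p(x)=P(x_i=1\mid x_{<i})$. Let $\mathcal Q$ be the set of functions of at most $\eta$ earlier attributes with values in $[\delta,1-\delta]\cap(\delta+\mathbb Z/n)$. Then $\ln|\mathcal Q|=O_\eta(\ln m)$. The learner releases, for each node, the $\hat q\in\mathcal Q$ with the largest conditional likelihood. The leakage bound follows from (2).

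Some element of $\mathcal Q$ is within $1/n$ of $p$. So the likelihood ratio of $\hat q$ to $p$ is at least $(1-1/(n\delta))^n\ge e^{-2/\delta}$. Define

$$\mathsf h^2(q)=\mathrm E_P\big[1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\big].$$

For fixed $q$, the square root of the likelihood ratio has mean $(1-\mathsf h^2(q))^n$. By Markov's inequality and a union bound, with probability at least $1-m^{-3}$ every node satisfies

$$n\,\mathsf h^2(\hat q)\le\ln|\mathcal Q|+1/\delta+4\ln m\le K_2\ln m,$$

where $K_2$ depends only on $\eta$ once $m$ is large. Call this the good event.

We have $\mathsf h^2(q)\ge\mathrm E_P(p-q)^2/2$, and $p-\hat q$ depends on at most $2\eta$ attributes. So on the good event,

$$\|p-\hat q\|_\infty\le\xi:=\sqrt{2K_2\delta^{-2\eta}\ln m/n}=o(1).$$

A Taylor expansion now gives $\mathrm E_P\,\mathrm{kl}(p\|\hat q)=(4+o(1))\mathsf h^2(\hat q)$. Summing over the nodes bounds the divergence on the good event. The bad event adds at most $m^{-2}\ln(1/\delta)$ to the risk.

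(b) Write each $\hat q$ from (a) as a multilinear polynomial. Round every coefficient to the nearest multiple of $3\xi$, and clip the values of the result to $[\delta,1-\delta]$. Release the resulting functions, listing as parents only the attributes on which they depend.

On the good event, each coefficient of $\hat q$ is within $\xi$ of the corresponding coefficient of $p$. A coefficient that vanishes in $p$ is therefore rounded to zero. Each of the at most $2^{|Pa_i|}$ other coefficients has at most two possible rounded values. So the release takes at most $2^{C(G)}$ values on the good event, and

$$H(R)\le\ln2+C(G)\ln2+O_\eta(m^{-2}\ln m)\le C(G).$$

The leakage bound follows from (2). On the good event the uniform error is $O_\eta(\xi)$. The risk bound follows from $\mathrm{kl}(p\|q)\le2(p-q)^2/\delta$, with the bad event treated as in (a).

(c) Round each empirical conditional probability of $G$ to a multiple of $n^{-1/2}$, and clip it to $[\delta,1-\delta]$. Every parent assignment has probability at least $\delta^\eta$, so each estimate has mean squared error $O_{\eta,\delta}(1/n)$. This bounds the risk. The integer that specifies the multiple has variance $O_{\eta,\delta}(1)$, and hence entropy $O_{\eta,\delta}(1)$. So $H(R)=O_{\eta,\delta}(m)$, and (2) applies. ∎

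## References

[1] S. K. Murakonda, R. Shokri, G. Theodorakopoulos. Quantifying the privacy risks of learning high-dimensional graphical models. AISTATS, 2021. arXiv:1905.12774.

[2] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 2008.

[3] S. Sankararaman, G. Obozinski, M. I. Jordan, E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 2009.

[4] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[5] M. Bafna, J. Ullman. The price of selection in differential privacy. COLT, 2017. arXiv:1702.02970.

[6] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017. arXiv:1704.03024.

[7] H. Zhang, G. Kamath, J. Kulkarni, Z. S. Wu. Privately learning Markov random fields. ICML, 2020. arXiv:2002.09463.

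[8] C. K. Chow, C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 1968.

[9] A. Bhattacharyya, S. Gayen, E. Price, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. STOC, 2021.

[10] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[11] Y. Bu, S. Zou, V. V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 2020.

[12] A. Ferber, V. Jain, Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*, 2022.

[13] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 2021.

[14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014. arXiv:1311.3158.

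[15] K. Nuida et al. An improvement of discrete Tardos fingerprinting codes. *Designs, Codes and Cryptography*, 2009.

[16] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS, 2016. arXiv:1511.08552.

[17] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[18] L. Oakley, S. Stites, C. Moy, S. Holtzen, A. Oprea, M. Gaboardi. A Bayesian approach to membership inference for statistical release. arXiv:2605.30203, 2026.

[19] W. F. Stout. *Almost Sure Convergence*. Academic Press, 1974.

[20] D. L. McLeish. Dependent central limit theorems and invariance principles. *Annals of Probability*, 1974.

[21] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
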